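# On Narrow Orientation Rules and Linear-Time Recovery of the Largest Chain Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Studený's recovery algorithm finds the largest chain graph (CG) of a Markov equivalence class in two stages. It reads the pattern of the class from the dependency model and then completes it by three orientation rules. Studený conjectured that the rules remain complete when restricted to slides and chordless cycles, and he left the complexity of the second stage open. This paper proves the conjecture. It also performs the second stage in optimal time $O(n+m)$ for $n$ nodes and $m$ edges, using the complexes found in the first stage. From the pattern alone, expected time $O((n+m)\log n)$ suffices. Finally, both stages are replaced by one algorithm which needs $O(n^2)$ steps and independence tests, besides at most $m+n-1$ searches for a separating set.

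## 1 INTRODUCTION

Chain graphs (Lauritzen Wermuth 1989) describe conditional independence structures by lines and arrows together, and so cover Markov networks as well as Bayesian networks. Frydenberg (1990) proved that every class of Markov equivalent CGs has a unique member with the fewest arrows, the *largest CG*. Studený (1996) gave an algorithm which recovers it from the dependency model. Its first stage (his Theorem 4.1) finds the *pattern*. Its second stage (his Theorem 5.1, proved in (Studený 1997)) directs further edges by rules which range over arbitrary routes and pseudocycles. His concluding remarks conjecture that 'narrow' rules suffice and raise the question of computational complexity.

Later constructions of the largest CG use protected arrows (Volf Studený 1999) or merging of components (Roverato 2005) (Studený et al. 2009). They start from a member of the class, whereas the pattern need not even be a CG. Ma, Xie and Geng (2008) and Javidian, Valtorta and Jamshidi (2020) improved the first stage. Having found a separating set for every missing edge, they make up to order $nm$ further tests and return the pattern. Meek and Sadeghi (2026) treat a much wider class of graphs. Whenever they separate a pair of nodes, they look for *inducing vertices*, whose addition destroys the separation, and use them to direct edges. For directed acyclic graphs, Wienöbst, Bannach and Liśkiewicz (2021) compute the closure under the rules of Meek (1995) in time $O(n^3)$. I know of no published proof of the conjecture, and of no near-linear bound for the second stage for CGs.

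The next section fixes the terminology. The third section confirms the conjecture. The fourth section recovers the largest CG directly from the dependency model, and the fifth recovers it from the pattern in linear or almost linear time. The Conclusions state what remains open. All proofs are in the Appendix.

## 2 BASIC CONCEPTS

### 2.1 GRAPHS

A *hybrid graph* has a set $N$ of $n\ge 2$ nodes and $m$ edges, each of which is a *line* $u-v$ or an *arrow* $u\to v$. Two nodes are joined by at most one edge. The symbol $u\Rightarrow v$ means '$u\to v$ or $u-v$'. A *route* is a sequence of successively adjacent nodes, and a *path* is a route without repetitions. A *slide* is a path $v_1\to v_2-\dots-v_k$, $k\ge2$.

A *chain* is an ordered partition of $N$ into *blocks* such that edges inside a block are lines and all other edges are arrows pointing to the later block. A CG is a hybrid graph which has a chain. It is determined by a chain and its *underlying graph*, in which directions are forgotten.

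The *component* $C(v)$ consists of the nodes joined to $v$ by a path of lines. If $u\to v$, then $v$ is a *child* of $u$, and $u$ is a *parent* of $C(v)$. If there is a *descending route* $u\Rightarrow\dots\Rightarrow v$, possibly without edges, then $v$ is a *descendant* of $u$ and $u$ is an *ancestor* of $v$. The descendant is *strict* if $v\notin C(u)$. The following fact about CGs is used without comment: if a descendant $v$ of $u$ is adjacent to $u$, then $u\Rightarrow v$, and if it is strict, then $u\to v$.

The set of ancestors of the nodes of $A$ is $an(A)$, and $A$ is *ancestral* if $an(A)=A$. A set is *closed* if it contains all descendants of its nodes. Its *volume* is the sum of $1+\deg v$ over its nodes $v$.

A *complex* is a chordless path $x\to v_1-\dots-v_k\leftarrow z$, $k\ge1$. It has *parents* $x,z$, *region* $\{v_1,\dots,v_k\}$ and *degree* $k$. Its two arrows are *complex arrows*. Any two non-adjacent parents of a component are the parents of a complex with region in that component, namely of a shortest path joining them through it. The *pattern* of a CG keeps the complex arrows and makes every other edge a line.

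### 2.2 DEPENDENCY MODELS

The *moral graph* of an ancestral set $A$ joins two nodes of $A$ if they are adjacent or are parents of one component contained in $A$. A set $Z\subseteq N\setminus\{u,v\}$ *separates* $u$ and $v$ if it meets every path between them in the moral graph of $an(\{u,v\}\cup Z)$. These statements determine the *dependency model* of the CG. CGs with the same model are *Markov equivalent*.

**THEOREM 2.1** (Frydenberg 1990) *Markov equivalence of two CGs amounts to equality of their underlying graphs and of their complexes. Each equivalence class has a member, the largest CG, all of whose arrows occur in every member.*

**THEOREM 2.2** (Volf Studený 1999) *For every arrow $u\to v$ of a largest CG there is a complex arrow $x\to t$ such that $u$ is an ancestor of $x$ and $t$ is an ancestor of $v$.*

From now on $L$ is the largest CG to be recovered and $P$ is its pattern. Graphical notions refer to $L$ unless another graph is named. A node $t$ is a *target* of $x$ if $x\to t$ in $P$.

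Running times refer to a random access machine with graphs given by adjacency lists. The edge between two given nodes can be looked up in constant time after $O(n+m)$ preprocessing, using an $n\times n$ table which is not initialized (Aho et al. 1974, Exercise 2.12).

## 3 NARROW ORIENTATION RULES

The rules act on a hybrid graph $H$, initially $P$, whose lines may carry bans. Write $u\rightsquigarrow v$ if $u-v$ is a line of $H$ whose orientation $u\leftarrow v$ is banned. A slide of $H$ is *feasible* if it has the form $w_1\to w_2\rightsquigarrow\dots\rightsquigarrow w_k$.

DEFINITION 3.1 The *narrow rules* are the following. All edges are meant in $H$, and $r_0,\dots,r_k,r_{k+1}=r_0$ is a chordless cycle with $k\ge2$.

**Transitivity.** If $w_1,\dots,w_k$ is a feasible slide, $w_k-w_{k+1}$, and $w_{k+1}$ is adjacent to none of $w_1,\dots,w_{k-1}$, put $w_k\rightsquigarrow w_{k+1}$.

**Necessity.** If $r_0\to r_1$, $r_j-r_{j+1}$, and each remaining edge of the cycle has the form $r_i\to r_{i+1}$ or $r_i\rightsquigarrow r_{i+1}$, put $r_j\leftarrow r_{j+1}$.

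**Doublecycle.** Let $r_0,\dots,r_{k-1}$ be a feasible slide and $r_{k-1}-r_k-r_0$. Let $s_0,\dots,s_l=r_1$ be a feasible slide with $s_0\ne r_0$. If, for some $j<l$, the node $s_j$ is adjacent to $r_k$ and none of $s_0,\dots,s_j$ is adjacent to $r_0$, put $r_{k-1}\leftarrow r_k$.

These are the rules of (Studený 1996) under the restrictions conjectured there to be harmless.

**THEOREM 3.1** *Applied in any order until nothing changes, the narrow rules transform $P$ into $L$. This remains true if only chordless slides are admitted and the doublecycle rule is limited to $j=0$.*

EXAMPLE 3.1 Let $P$ consist of the complex $x\to a-b\leftarrow z$ and the lines $q-x$, $q-z$, $q-a$, $w-x$, $w-a$. Transitivity gives $z\to b\rightsquigarrow a\rightsquigarrow w$. Necessity on the cycle $x,a,w$ gives $x\to w$. The doublecycle rule on the cycle $x,a,q$, with the slide $z,b,a$, gives $q\to a$. The result has the chain $\{q,x,z\},\{a,b,w\}$.

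## 4 RECOVERY FROM THE DEPENDENCY MODEL

A *test* asks whether a given set separates two given nodes. A *search* for $u,v$ returns a set separating them or reports that there is none. The latter happens exactly for adjacent nodes (Studený 1996, Lemma 7.2). A search thus evaluates Studený's predicate $\langle u,v|-\rangle$. His cubically many predicates $\langle u,v|+w\rangle$, each of which stands for exponentially many tests, will not be needed.

DEFINITION 4.1 An ordered partition $B_1,\dots,B_k$ of $N$ is *admissible* if every set $B_i\cup\dots\cup B_k$ is closed. To *split* a block $B$ by a set $D$ means to replace it by $B\setminus D$ followed by $B\cap D$. The later of the blocks containing $u$ and $v$ is $B(u,v)$. Its union with all earlier blocks is $A(u,v)$.

SPLITTING ALGORITHM Start with the single block $N$ and treat each pair of distinct nodes $u,v$ once.

**(i)** Test whether $A(u,v)\setminus\{u,v\}$ separates $u$ and $v$. If so, go to the next pair.

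**(ii)** Search for a separating set $Z$. If there is none, record an edge and go to the next pair.

**(iii)** Split $B(u,v)$ by the set of its nodes $w\notin Z\cup\{u,v\}$ for which $Z\cup\{w\}$ does not separate $u$ and $v$.

The test in (iii) is that of (Ma et al. 2008), and the nodes it selects are the inducing vertices of (Meek Sadeghi 2026). Ancestral sets also guide the tests in (Franquesa Monés et al. 2026). The gain here is that at most $n-1$ pairs reach (iii) and no orientation stage follows.

**THEOREM 4.1** *The splitting algorithm finds the underlying graph of $L$ and a chain for $L$. It uses at most $n(n-1)$ tests, at most $m+n-1$ searches, and $O(n^2)$ other steps. Every correct deterministic algorithm needs at least $n(n-1)/2$ tests and searches together in the worst case.*

If a minimal separating set is already known for each missing edge, the dependency model need not be consulted again.

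**THEOREM 4.2** *Given the underlying graph and one inclusion-minimal separating set $Z_{uv}$ for each non-adjacent pair $u,v$, the graph $L$ can be computed in time $O(n^4)$ without any test.*

## 5 RECOVERY FROM THE PATTERN

DEFINITION 5.1 The pattern is *annotated* if each arrow carries a pointer to a complex containing it, of degree one whenever such a complex exists.

Studený's first stage directs an edge only after finding a complex through it, and it proceeds by increasing degree. So it yields an annotated pattern if it remembers the first complex found for each arrow.

Like the procedure of Dor and Tarsi (1992), the next two algorithms dismantle the graph from its end. Nodes not yet deleted are *present*. In loops, presence is checked when a node's turn comes.

CLEARING ALGORITHM Call CLEAR$(x)$ for every node $x$. Output the set of remaining nodes, followed by the deleted sets in reverse order of deletion. A repeated call CLEAR$(x)$ returns at once. The first call does the following.

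**(i)** Call CLEAR on every present target of $x$.

**(ii)** Take in turn each present target $t$ of $x$ which has not been *inspected* and whose arrow is annotated with a complex $x\to t\leftarrow z$. Call CLEAR on every present $w$ such that $t-w$ in $P$ and $w$ is not a common neighbour of $x$ and $z$. Then declare $t$ inspected.

**(iii)** Take in turn each present target $t$ of $x$. Let the complex annotating $x\to t$ have parents $x,z$ and region $K$. Put $S=K$ and call CLEAR on the nodes of $K$. A *candidate* is a present node $w\notin S$ such that

- $w$ has a neighbour in $S$ but no target in $S$, and
- either $w$ is not a common neighbour of $x$ and $z$, or $x\to w\leftarrow z$ in $P$.

While candidates exist, list them all, call CLEAR on each, and then add to $S$ the listed nodes which are still present. Finally delete $S$.

**THEOREM 5.1** *Given an annotated pattern, the clearing algorithm finds a chain for $L$, and hence $L$, in time $O(n+m)$.*

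The bound is optimal, being the size of the output. The idea is that the nested calls delete all children of a node before $S$ can grow into them, so that $S$ never leaves one component.

EXAMPLE 5.1 In Example 3.1, the call CLEAR$(x)$ begins step (iii) with $S=\{a,b\}$. The node $w$ is a candidate and $q$ is not. The set $\{a,b,w\}$ is deleted, and $\{q,x,z\}$ remains as the first block.

Without annotation the complexes must be found first, and a search for one may run through many components. Suppose that the deleted set is closed and $t$ is a present target of $x$. Lemma 7.5 constructs from $P$, in time linear in its volume, a set $W(x,t)$ of present nodes such that

**(W)** $W(x,t)$ contains $t$, contains all present descendants of its nodes, and consists of descendants of targets of $x$.

PEELING ALGORITHM Call PEEL$(N)$ and output the nonempty deleted sets in reverse order of deletion. The call PEEL$(W)$ goes through the nodes $x\in W$ in a fresh uniformly random order. For each present target $t$ of $x$ it calls PEEL$(W(x,t))$. At the end it deletes what is left of $W$.

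**THEOREM 5.2** *Given only $P$, the peeling algorithm always finds a chain for $L$. Its expected running time is $O((n+m)\log n)$ on every pattern, and its running time is never more than $O(n(n+m))$.*

Random pivots serve here as in quicksort and in the strong components algorithm of (Fleischer et al. 2000).

## 6 CONCLUSIONS

The first remark concerns the rules. The soundness proof below uses none of the narrow restrictions. Hence every system of rules between the narrow and the original one is complete, and Theorem 3.1 contains Studený's Theorem 5.1.

The second remark concerns the searches in Theorem 4.1. A search may take exponentially many tests. Exponentially many tests are unavoidable in the worst case already for Bayesian networks (Franquesa Monés et al. 2026). The theorem shows that the rest of the recovery is quadratic.

The third remark concerns the input. The algorithms assume that it comes from a CG and do not verify this. It remains open whether deterministic linear time is possible for a pattern without annotation.

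## 7 APPENDIX

A set $S$ *hangs from* a node $p$ if each node of $S$ ends a route $p\to v_1\Rightarrow\dots\Rightarrow v_k$ with all $v_i$ in $S$.

**LEMMA 7.1** *Let $S$ hang from $p$. Let $w\notin S\cup\{p\}$ be non-adjacent to $p$ and have a neighbour in $S$ but no target in $S$. Then $v\Rightarrow w$ for some $v\in S$.*

**Proof:** Otherwise every edge between $w$ and $S$ is an arrow from $w$. Take a shortest route $p\to v_1\Rightarrow\dots\Rightarrow v_k$ through $S$ which ends in a neighbour of $w$. Any chord would shorten it, so it is a chordless path, and only $v_k$ is adjacent to $w$. Its part from the last arrow onwards forms a complex with $v_k\leftarrow w$. So $v_k$ is a target of $w$, a contradiction. □

**LEMMA 7.2** *If $u\to v$, then some node $x$ with $x=u$ or $u\Rightarrow x$ has a target in $C(v)$.*

**Proof:** Put $C=C(v)$. Among the parents of $C$ which are descendants of $u$, choose $q$ in the latest possible block of a chain. Then no strict descendant of $q$ is a parent of $C$. Apply Theorem 2.2 to an arrow from $q$ into $C$. It gives a complex arrow $x\to t$ such that $x$ is a descendant of $q$ and $t\in an(C)$. If $t$ were outside $C$, a descending route from $t$ into $C$ would pass through a parent of $C$ which is a strict descendant of $q$. Hence $t\in C$.

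If $x=u$, or if $x$ is adjacent to $u$, then $x$ is as required. Otherwise $u$ itself has a target in $C$, by Lemma 7.1 applied to $C$ hanging from $x$. □

**LEMMA 7.3** *An admissible partition with no complex arrow inside a block is a chain for $L$.*

**Proof:** By admissibility, edges between blocks are arrows pointing to the later block. If an arrow $u\to v$ lay inside a block, the complex arrow given by Theorem 2.2 would lie on a descending route from $u$ to $v$, hence inside the same block. □

**Proof of Theorem 3.1:** Each change adds a ban or directs a line, so the process ends.

*Soundness.* We show by induction that arrows of $H$ are arrows of $L$, and that $u\rightsquigarrow v$ implies $u\Rightarrow v$ in $L$. Note that lines of $H$ are lines of $P$.

For transitivity, the assumptions force $w_{k+1}$ to lie outside the slide, and Lemma 7.1 applies to $\{w_2,\dots,w_k\}$ hanging from $w_1$. For necessity, $r_j\Rightarrow r_{j+1}$ would make $r_0$ a strict descendant of itself.

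For the doublecycle rule, suppose $r_{k-1}\Rightarrow r_k$. Then $r_k$ is a descendant of $r_1$, so $r_0\to r_k$. It is also a descendant of $s_{j+1}$ and adjacent to $s_j$, so $S=\{s_1,\dots,s_j,r_k\}$ hangs from $s_0$. The node $r_0$ lies outside $S\cup\{s_0\}$, and its only neighbour in this set is $r_k$. Lemma 7.1 gives $r_k\Rightarrow r_0$, a contradiction.

*Completeness.* Let $H$ be the final graph. By soundness, lines of $L$ are lines of $H$. Order the components of $L$ into a chain. Consider a component $C$, and assume that all arrows into earlier components are in $H$. Let $u\to v$ in $L$ with $v\in C$. We show that this arrow is in $H$.

For a parent $p$ of $C$ and $c\in C$, let $\sigma(p,c)$ be a shortest path from $p$ to $c$ whose other nodes lie in $C$. It is a chordless slide of $L$. If its arrow is in $H$, then it is feasible in $H$ by transitivity. For $p\ne u$, write $\sigma(p,v)$ as $p,c_1,\dots,c_l$, and let $c_i$ be the first of the nodes $c_1,\dots,c_l$ adjacent to $u$. We claim:

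$(*)$ If $p\to c_1$ and $u\to c_i$ are in $H$, then so is $u\to v$.

Indeed, let $c_a,c_b$ with $a<b$ be successive neighbours of $u$ on the slide, and let $u\to c_a$ be in $H$. The cycle $u,c_a,\dots,c_b$ is chordless, so necessity puts $u\to c_b$ in $H$. Repeating this step we reach $c_l=v$.

Suppose first that some parent $p\neq u$ of $C$ is non-adjacent to $u$. Then $p\to c_1-\dots-c_i\leftarrow u$ is a complex, so both its arrows are in $H$, and $(*)$ applies.

Suppose next that $u$ is adjacent to all other parents of $C$. Then $u$ is a parent of no complex with region in $C$. By Lemma 7.2 there is such a complex with parents $x,z$ and $u\Rightarrow x$. By the first case, all arrows from $x$ and $z$ into $C$ are in $H$. Take $p=x$. The cycle $x,c_1,\dots,c_i,u$ is chordless. Assume that $c_i-u$ is a line of $H$.

- If $u\to x$ in $L$, this arrow is in $H$ by induction. Then necessity directs $u\to c_i$.
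- If $u-x$ in $L$, the doublecycle rule directs $u\to c_i$. It applies with $r_0=x$, $r_k=u$, the slide $\sigma(z,c_1)$ and $j=0$, because $z$ is adjacent to $u$ but not to $x$.

Both contradict the finality of $H$. So $u\to c_i$ is in $H$, and $(*)$ applies again. □

**LEMMA 7.4** *Let $Z$ separate $u$ and $v$. Let $D$ be the set of nodes $w\notin Z\cup\{u,v\}$ such that $Z\cup\{w\}$ does not separate them. Then $D$ is closed and contains the region of every complex with parents $u,v$.*

**Proof:** If $w$ lies in such a region, then $u$ and $v$ are joined in the moral graph of every ancestral set containing $w$. Hence $w\notin Z$ and $w\in D$.

Now let $w\in D$, let $w'$ be a descendant of $w$, and put $T=an(\{u,v\}\cup Z)$. Adding a node of $T$ to $Z$ leaves the moral graph unchanged and preserves separation. So $w\notin T$, and no descendant of $w$ is in $T$.

In the moral graph of $T\cup an(\{w\})$, take a shortest path from $u$ to $v$ avoiding $Z$. The only descendants of $w$ in this graph are the nodes of $C(w)$. Their neighbours outside $C(w)$ are parents of $C(w)$, which are pairwise joined. So the path avoids $C(w)$, and therefore also $w'$. It is still a path in the moral graph of $T\cup an(\{w'\})$, whence $w'\in D$. □

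Given an admissible partition, call a pair $u,v$ *settled* if no complex with parents $u,v$ has its region in $A(u,v)$. Such a region lies in one block, not earlier than $B(u,v)$, so one may write $B(u,v)$ instead of $A(u,v)$ here.

Splitting by a closed set preserves admissibility and can only shrink $A(u,v)$, so settled pairs stay settled. If a complex with parents $x,z$ has an arrow inside a block, that block is $B(x,z)$ and contains the region. By Lemma 7.3, the partition is therefore a chain for $L$ once all pairs are settled.

**Proof of Theorem 4.1:** Assume that the current partition is admissible. Then $A(u,v)$ is ancestral, so the test in (i) succeeds exactly if the pair is non-adjacent and settled. Adjacent pairs are trivially settled and are recorded in (ii).

A pair reaching (iii) is not settled. The set $D$ of Lemma 7.4 is closed, meets $B(u,v)$, and contains neither $u$ nor $v$. The split therefore gives two nonempty blocks, preserves admissibility, and settles the pair. This proves correctness.

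There are at most $n-1$ splits, hence at most $m+n-1$ searches. The $j$-th split concerns a block of at most $n-j+1$ nodes and takes at most $n-j$ tests. So steps (i) and (iii) take at most $n(n-1)/2$ tests each. Keep the nodes in an array ordered by blocks, with a pointer from each node to its block. Then $A(u,v)$ is an initial segment located in constant time, and a split takes $O(n)$ steps.

For the lower bound, run an algorithm on the graph without edges, with every search returning $\emptyset$. If it never asks about the pair $u,v$, its answers are also valid for the graph whose only edge is $u-v$. □

**Proof of Theorem 4.2:** If $Z$ separates $u$ and $v$, so does $Z\cap an(\{u,v\})$, because the moral graph only shrinks. By minimality, $Z_{uv}\subseteq an(\{u,v\})$.

Call a chordless path with non-adjacent ends $u,v$ *free* if it avoids $Z_{uv}$. Every complex is free, since its region consists of strict descendants of both ends. On a chordless path containing no complex, every node is an ancestor of an end. Such a path lies in the moral graph of $an(\{u,v\})$ and is not free. Hence a shortest free subpath of a free path is a complex.

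Given a complex with parents $x,z$ and region $K$, let $D_0$ consist of $K$ and the common children of $x$ and $z$. By the previous paragraph, these children are the common neighbours outside $Z_{xz}$. Let $D$ be the least superset of $D_0$ which contains $w$ whenever $Z_{pw}$ is defined and meets $D$ for some $p\in\{x,z\}$. We show that $D$ is the set of descendants of $D_0$.

A descendant of $D_0$ is a strict descendant of both $x$ and $z$. If it lies in $Z_{pw}$, it must therefore be an ancestor of $w$. By induction, $D$ contains only descendants of $D_0$.

Conversely, suppose $w$ is the first node outside $D$ on a descending route from $D_0$. It is not a common child of $x$ and $z$, so it is non-adjacent to some $p\in\{x,z\}$. As $D_0$ hangs from $p$, there is a descending route from $p$ to $w$ with inner nodes in $D$. The set $Z_{pw}$ must meet it, so $w\in D$, a contradiction. Thus $D$ is closed, contains $K$, and contains neither $x$ nor $z$.

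Now start with the single block $N$ and treat each non-adjacent pair $u,v$. While some path from $u$ to $v$ has all inner nodes in $B(u,v)\setminus Z_{uv}$, take a shortest one. It is free. Extract a complex from it and split $B(u,v)$ by the corresponding set $D$. Both parts are nonempty, because the block contains $K$ and at least one of $x,z$. When no such path is left, the pair is settled, since complexes are free.

There are $O(n^2)$ path computations of cost $O(n^2)$, and at most $n-1$ splits of cost $O(n^3)$. □

**Proof of Theorem 5.1:** Call a node *clear* if it has no present target. We verify the following by induction along the run.

(a) The set of deleted nodes is closed.

(b) Within CLEAR$(x)$, only strict descendants of $x$ are called on or deleted.

(c) After a call CLEAR$(x)$ returns, $x$ is clear.

(d) An inspected node has no present child.

Step (iii) deletes every remaining target of $x$. By (b), a repeated call on $x$ can occur only after the first one has returned. This gives (c). By (a), deleted nodes are clear, and each component is wholly present or wholly deleted. Lemma 7.2 thus yields:

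$(\dagger)$ If $u$ and all $w$ with $u\Rightarrow w$ are clear, then $u$ has no present child.

*Step (i)* respects (b) and makes all targets of $x$ clear.

*Step (ii).* Each node $w$ called on satisfies $t\Rightarrow w$, by Lemma 7.1 for $\{t\}$ hanging from $x$ or from $z$. So (b) is kept. After these calls, consider any $w$ with $t\Rightarrow w$. If it is a target of $t$, it is deleted. If it is a common neighbour of $x$ and $z$, then $x\to w\leftarrow z$ is a complex, so $w$ is a target of $x$. In the remaining case it is deleted or has just been called on. In all cases it is clear, and $(\dagger)$ gives (d).

*Step (iii).* Put $C=C(t)$. We show that $S$ stays a connected subset of $C$, containing $K$ and consisting of clear nodes. This holds after the calls on $K$, which by (b) delete no node of $C$. Such a set $S$ hangs from both $x$ and $z$.

We claim that the candidates are exactly the present nodes $w\notin S$ with $s\Rightarrow w$ for some $s\in S$. Such a node has no target in $S$, and if it is adjacent to both $x$ and $z$, it is their common child. So it is a candidate.

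Any other candidate $w$ would be a parent of $C$. It differs from $x$ and $z$, which have targets in $S$. By Lemma 7.1 it is adjacent to both, so $x\to w\leftarrow z$ in $P$. Then the arrow $x\to w$ is annotated with a complex of degree one, and $w$ was inspected by the end of step (ii). As $w$ has a child in $S$, this contradicts (d). The claim follows.

The calls on the candidates thus respect (b) and delete no node of $C$. After them, $(\dagger)$ shows that no node of $S$ has a present child. So the surviving candidates lie in $C$, and adding them keeps the stated properties of $S$. When no candidate is left, the claim shows that $S=C$ and that no node of $C$ has a present child. Deleting $S$ therefore keeps (a) and (b).

By (a) the output is admissible. The deleted blocks are components, and by (c) the first block contains no complex arrow. By Lemma 7.3 the output is a chain for $L$.

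*Running time.* Charge each call to the place where it is made. The loops over the targets of $x$ run in the first call on $x$ only, and cost $O(1+\deg x)$.

Inspecting $t$ costs $O(\deg t)$. It happens at most once, because the calls made meanwhile concern descendants of $t$, none of which has $t$ as a target.

In step (iii), when nodes enter $S$, flag all nodes having a target among them. By the claim, candidates need be sought only among neighbours of the nodes added last. When $S$ is deleted, restore the flags to their previous values, so that nested executions do not disturb each other. Building and deleting $C$ then takes time linear in its volume. Each component is deleted at most once, so the total is $O(n+m)$. □

**LEMMA 7.5** *Let the deleted set be closed and let $t$ be a present target of $x$. A set $W(x,t)$ satisfying (W) can be computed from $P$ in time linear in its volume.*

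**Proof:** We use a procedure SCAN$(K,R)$. Here either $K=\{t\}$ and $R=\{x\}$, or $K$ is the present region of a complex and $R$ is the pair of its parents.

The procedure marks $K$ and grows a tree whose root is the set $K$ and whose other vertices are single nodes. Let $V_0=K,V_1,\dots,V_k$ be the branch leading to the vertex just entered. A node outside the branch is *new* if it has a neighbour in $V_k$ but none in $V_0,\dots,V_{k-1}$. A new node is marked and made a son of $V_k$ if it

- is present and unmarked,
- has no target in $V_k$, and
- is non-adjacent to some node of $R$.

Then the sons are entered in turn, depth first. Nodes of $R$ never become sons, since they have targets in $V_0$. Keep for each node the number of its neighbours on the current branch. Then the time is linear in the volume of the nodes being marked. The procedure has two properties.

(1) *For each son $w$ of $V_k$ there is $v\in V_k$ with $v\Rightarrow w$.* By induction, the union of the branch hangs from each node of $R$, and Lemma 7.1 applies.

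(2) *If $v$ belongs to the tree, $v\Rightarrow w$, and $w$ is present and non-adjacent to some node of $R$, then $w$ is marked at the end.* We may assume that $w$ is not on the branch to $v$. Let $V_i$ be the first vertex of this branch containing a neighbour of $w$. By (1), $w$ is a descendant of all nodes of $V_i$, so it has no target there. Hence it is marked when $V_i$ is entered, if not earlier.

*Finding a complex.* Run SCAN$(\{t\},\{x\})$ with no initial marks. Stop on entering a node $v$ such that the branch from $t$ to $v$ consists of lines of $P$, and $v$ is a target of a new node $z\neq x$ non-adjacent to $x$.

Then $x\to t-\dots-v\leftarrow z$ is a chordless path of $P$. By (1) the branch is descending in $L$. If it contained an arrow of $L$, the last one would form a complex with $z\to v$ and would be an arrow of $P$. So the path is a complex of $L$.

The stop does occur. The arrow $x\to t$ belongs to some complex, whose other arrow is, say, $z\to t'$. Without a stop, (2) shows that $t'$ is entered. By (1), the branch to $t'$ lies in $C(t)$. Its first node $v$ adjacent to $z$ completes a complex with parents $x,z$, so the stopping condition holds at $v$.

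*Building the set.* Let $K$ be the region of the complex found. Erase the marks and counters, and run SCAN$(K,\{x,z\})$. While some marked node has a present unmarked neighbour $w$ with $x\to w\leftarrow z$ in $P$, run SCAN$(\{w\},\{x,z\})$, keeping the marks. Such nodes $w$ are queued as the adjacency lists are read. Let $W(x,t)$ be the set of marked nodes.

It contains $t$, and by (1) it consists of descendants of targets of $x$. Let $v$ be marked and $v\Rightarrow w$ with $w$ present. If $w$ is adjacent to both $x$ and $z$, it is their common child and the loop marks it. Otherwise it is marked by (2). So (W) holds. The first scan marked only present descendants of $t$, and these lie in $W(x,t)$. This gives the time bound. □

**Proof of Theorem 5.2:** By (W) and induction, the deleted set is always closed, and at every call PEEL$(W)$ so is its union with $W$. In particular $W(x,t)\subseteq W\setminus\{x\}$ for $x\in W$, and the call deletes exactly $W$. When the rest of $W$ is deleted, none of its nodes has a present target. By Lemma 7.3 the output is a chain for $L$.

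Charge the construction of each set $W$ to the call PEEL$(W)$. Without its recursive calls, this call takes time linear in the volume of $W$. It remains to count the calls whose sets contain a fixed node $v$. These sets are strictly nested, so there are at most $n$ of them, which gives the worst-case bound.

For such a set $W$, let $X(W)$ consist of those $x\in W$ for which $v$ is a descendant of a target of $x$. By (W), only the turn of a node of $X(W)$ can pass $v$ to a recursive call. If $X(W)$ is nonempty, let $x$ be its first node in the random order. After the turn of $x$ all its targets are deleted, and so is $v$. Thus $v$ is passed on in a set $W'$ of strict descendants of $x$, and $X(W')=X(W)\cap W'$.

Given the run up to the call PEEL$(W)$, the node $x$ is uniformly distributed on $X(W)$. Of two nodes, at most one is a strict descendant of the other. Hence the conditional expectation of $|X(W')|$ is at most $|X(W)|/2$. By Markov's inequality, $v$ is passed on more than $i$ times with probability at most $n/2^i$. So $v$ belongs to $O(\log n)$ sets in expectation. Summing over $v$ with weights $1+\deg v$ completes the proof. □

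## References

Aho, A. V., Hopcroft, J. E., Ullman, J. D. (1974). *The Design and Analysis of Computer Algorithms*. Addison-Wesley.

Dor, D., Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Laboratory, UCLA.

Fleischer, L., Hendrickson, B., Pınar, A. (2000). On identifying strongly connected components in parallel. *Lecture Notes in Computer Science* 1800, 505–511.

Franquesa Monés, M., Zhang, J., Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics* 17, 333–353.

Javidian, M. A., Valtorta, M., Jamshidi, P. (2020). Learning LWF chain graphs: an order independent algorithm. arXiv:2005.14037.

Lauritzen, S. L., Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics* 17, 31–57.

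Ma, Z., Xie, X., Geng, Z. (2008). Structural learning of chain graphs via decomposition. *Journal of Machine Learning Research* 9, 2847–2880.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI 1995*. arXiv:1302.4972.

Meek, C., Sadeghi, K. (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

Roverato, A. (2005). A unified approach to the characterization of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scandinavian Journal of Statistics* 32, 295–312.

Studený, M. (1996). On separation criterion and recovery algorithm for chain graphs. *UAI 1996*. arXiv:1302.3606.

Studený, M. (1997). A recovery algorithm for chain graphs. *International Journal of Approximate Reasoning* 17, 265–293.

Studený, M., Roverato, A., Štěpánová, Š. (2009). Two operations of merging and splitting components in a chain graph. *Kybernetika* 45, 208–248.

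Volf, M., Studený, M. (1999). A graphical characterization of the largest chain graphs. *International Journal of Approximate Reasoning* 20, 209–236.

Wienöbst, M., Bannach, M., Liśkiewicz, M. (2021). Extendability of causal graphical models: algorithms and computational complexity. *UAI 2021*, PMLR 161, 1248–1257.
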